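# Eigenvalues are more expressive than inversion in matrix query languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query language MATLANG formalizes computations built from matrix products, transposition and pointwise functions. Brijder, Geerts, Van den Bussche and Weerwag showed that its extension with eigendecomposition expresses matrix inversion. They asked whether it also expresses Boolean matrix queries, or generic graph queries, that the extension with inversion does not. We answer both questions affirmatively. With inversion and arbitrary semialgebraic pointwise functions, no expression decides whether the trace norm of a symmetric matrix is smaller than its dimension, even when the indices are linearly ordered. We also give a property of the spectrum of a graph that no such expression decides. The proofs evaluate an expression on a parametrized family of inputs and bound the degrees of the resulting functions, a plan used by Khalife for rational graph neural networks. The main new ingredient is an irreducibility result for towers of algebraic functions, with a bound that does not involve the total degree of the tower.

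## 1. Introduction

Linear algebra is the working language of much of graph analysis and graph learning. Two of its operations extract global information from a matrix. *Inversion* yields PageRank, transitive closure and rational spectral filters. *Eigendecomposition* yields spectral clustering and spectral embeddings. Knowing whether the first can replace the second matters when one chooses the primitives of a query language or of a neural architecture.

The language MATLANG [BGVW18, BGVW19] makes this comparison precise, and has been studied along two lines. The first concerns the ability to *distinguish* two graphs. Geerts [Gee21] proved that MATLANG has the distinguishing power of three-variable logic with counting, and left the effect of inversion and eigendecomposition for future work.

The second line concerns *uniform* expressivity, where one expression must work on inputs of every size. Inversion strictly increases the power of MATLANG, and eigendecomposition expresses inversion [BGVW18]. Extensions with loops also express inversion [GMRV21], even if the loops do not expose the order of the indices [B+26]. The latter article also shows that a nondeterministic choice operator adds further power. These results leave open the question raised in [BGVW18, BGVW19]: *is there a Boolean query about matrices, or a generic query about graphs, that is expressible with eigendecomposition but not with inversion?* The restriction to yes/no answers is essential. Being unable to compute a number does not prevent one from testing inequalities about it.

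Our starting point is Khalife's study of graph neural networks with rational activations [Kha23], which builds on [KB23]. There, a fixed network is evaluated on trees with variable vertex degrees. Its output is read as a rational function of these parameters, and the leading terms at infinity are confronted with the signs that the query prescribes. We borrow this plan, although we use no statement from [Kha23]. Bounding the degree of a decision boundary is also a classical technique in algebraic complexity [Cuc92].

**Main contributions.** We prove that inversion cannot decide whether a symmetric $n\times n$ matrix has trace norm less than $n$. This holds for all semialgebraic pointwise functions, the class for which [BGVW18] studies evaluation, and in the presence of a linear order. For graphs, we prove a separation against the same class of functions by a query that depends only on the spectrum. For piecewise rational functions, the trace norm already separates the two languages on disjoint unions of paths.

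We also observe that eigendecomposition can be used to choose a vertex. This gives a short separation that holds for completely arbitrary pointwise functions. It exploits only the order in which eigenvalues are listed, whereas our theorems show that their *values* add expressive power.

Section 2 fixes the definitions and Section 3 states the results. Sections 4 and 5 contain the proofs for matrices and for graphs. Section 6 lists the questions that remain.

## 2. Preliminaries

### 2.1. The language MATLANG

**Definition 2.1** ([BGVW18]). Let $\Omega$ be a set of functions $\mathbb C^k\to\mathbb C$ of various arities. MATLANG expressions are built from matrix variables by local bindings and the following operations: conjugate transposition, matrix multiplication, forming an all-ones column vector, turning a column vector into a diagonal matrix, and applying a function of $\Omega$ entry by entry.

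- MATLANG+inv adds the inverse, taken to be the zero matrix on singular arguments.
- MATLANG+eigen adds a nondeterministic operation. On a diagonalizable matrix, it returns any matrix whose columns form a basis of eigenvectors, orthogonal within each eigenspace.

We assume that $\Omega$ contains the *basic functions*: rational constants, addition, multiplication, division (with $z/0=0$), conjugation, and the tests $z=0$ and $\operatorname{Re}z>0$.

Identify $\mathbb C$ with $\mathbb R^2$. A function is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with real coefficients. It is *piecewise rational* if its domain splits into finitely many semialgebraic sets, on each of which its real and imaginary parts are rational functions without poles.

**Definition 2.2.** An expression *expresses* a Boolean query if, on every input of every size, each of its possible results is the correct value $0$ or $1$.

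Graphs are finite, simple and undirected, and are identified with their adjacency matrices. We write $|G|$ for the number of vertices. A graph property gives a generic query in the sense of [BGVW18]: return the input relation if the property holds, and the empty relation otherwise. To keep isolated vertices in the active domain, one stores $A+I$ instead of $A$. This does not affect expressibility.

### 2.2. Two spectral queries

For a Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, put
$$E(A)=\sum_i|\lambda_i|,\qquad E_2(A)=\sum_{i,j}\sqrt{\lambda_i^2+\lambda_j^2}.$$

**Definition 2.3.** The query $Q_1$ holds if $A$ is Hermitian and $E(A)<n$. The query $Q_2$ holds if $A$ is Hermitian and $E_2(A)<n^2$.

The trace norm $E$ of a graph is called its *energy*, and graphs satisfying $Q_1$ are called *hypoenergetic* [GR07].

**Example 2.4.** Let $A$ be Hermitian and let $B$ be a result of $\mathsf{eigen}(A)$. Then $B^*AB$ and $B^*B$ are diagonal, and their pointwise quotient $\Lambda$ lists the eigenvalues on its diagonal. Being Hermitian is easily tested. Hence MATLANG+eigen expresses $Q_1$ with the basic functions. With the additional function $\sqrt{|z|}$ it expresses $Q_2$, by combining $\Lambda\mathbf 1\mathbf 1^*$ pointwise with its transpose and summing the entries.

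### 2.3. Algebraic background

Let $F$ be a subfield of $\mathbb C$. If $F$ is finitely generated, then $F_0=F\cap\overline{\mathbb Q}$ is a number field, and every algebraic number has the same degree over $F$ as over $F_0$.

Given an integer $D\ge 1$, let $F^+$ be the union of all subfields of $\mathbb C$ reached from $F$ by a finite chain of extensions of degree at most $D$. It is a field with no proper extension of degree at most $D$.

**Definition 2.5.** An element $u$ algebraic over $F(x,y)$ has *weight at most $h$* if it satisfies an equation $u^k+a_1u^{k-1}+\dots+a_k=0$ with $a_i\in F[x,y]$ and $\deg a_i\le ih$.

The total degree is the negative of a valuation, so it extends to an algebraic closure of $F(x,y)$. By the Newton polygon, $u$ has weight at most $h$ exactly when it is integral over $F[x,y]$ and all its conjugates have degree at most $h$. This gives three rules.

- **(W1)** Bounds on the weight are preserved by $F$-linear combinations, and add under products.
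- **(W2)** A root of $Z^e+b_1Z^{e-1}+\dots+b_e$, where each $b_i$ has weight at most $ih$, has weight at most $h$.
- **(W3)** In an extension of $F(x,y)$ of degree $\delta$, the trace and the norm of an element of weight at most $h$ are polynomials of degree at most $h$ and $\delta h$, respectively.

## 3. Uniform expressivity of inversion and eigendecomposition

One inclusion is known.

**Theorem 3.1** ([BGVW18]). *Inversion is expressible in MATLANG+eigen.*

Our main results show that the queries of Example 2.4 are out of reach of inversion.

**Theorem 3.2.** *No MATLANG+inv expression with semialgebraic pointwise functions expresses $Q_1$. This remains true on symmetric matrices with rational entries, and when the expression also receives the matrix of the linear order on the indices.*

**Theorem 3.3.**

1. *No MATLANG+inv expression with semialgebraic pointwise functions expresses $Q_2$ on graphs.*
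2. *No MATLANG+inv expression with piecewise rational pointwise functions expresses $Q_1$ on disjoint unions of paths.*

The next proposition, proved in Appendix A, covers unrestricted pointwise functions. Its second part shows that both theorems need some assumption on $\Omega$.

**Proposition 3.4.**

1. *For every $\Omega$, being isomorphic to the $4\times4$ rook's graph is expressible in MATLANG+eigen and not in MATLANG+inv.*
2. *If $\Omega$ consists of all functions, every Boolean query that depends only on the multiset of eigenvalues is expressible in MATLANG+inv.*

**Corollary 3.5.** *For every $\Omega$, MATLANG+eigen is strictly more expressive than MATLANG+inv, both for Boolean matrix queries and for generic graph queries. If $\Omega$ is the class of piecewise rational functions or of semialgebraic functions, a property of the spectrum of a graph separates the two languages.*

## 4. Inversion has limited expressivity on matrices

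**Overview.** We construct matrices $W(x,y)$ on which $Q_1$ is a half-plane. The coefficients of its boundary line have superpolynomial algebraic degree (Lemma 4.5). An expression for $Q_1$ must test the sign of some function that vanishes along this line (Lemma 4.3).

If that function were rational, it would have polynomial degree and vanish on all conjugate lines, which is impossible. With semialgebraic functions, it lies in a tower of fields whose degree can be exponential in $n^2$. This exceeds the number of conjugate lines, and different branches could vanish on different lines. Lemma 4.4 excludes this by showing that the tower stays irreducible over the line.

**Definition 4.1.** Let $\Phi$ be a finite set of semialgebraic functions $\mathbb R^k\to\mathbb R$. A *$\Phi$-program* of depth $T$ and width $M\ge2$ has real inputs $x,y$ and computes $T$ layers of at most $M$ real values each. A value is obtained from the inputs and earlier layers in one of two ways:

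- by applying a function of $\Phi$;
- as $P/Q$ (or $0$ where $Q$ vanishes), for polynomials $P,Q$ over $\mathbb Q$ of degree at most $M$.

One value is the output, and it must always lie in $\{0,1\}$.

We use the following normal form. For $f\in\Phi$, the graph of $f$ is described by the signs of finitely many polynomials $p(v,Z)$. Since $f(v)$ is isolated in the fibre over $v$, it is a root of some $p(v,\cdot)\ne0$, and so a simple root of $p(v,\cdot)$ or of one of its derivatives. Semialgebraic functions are also piecewise continuous [BCR98, Chapter 2]. Hence the domain splits into finitely many semialgebraic *pieces*, on each of which $f$ is continuous and is a simple root of one fixed polynomial.

Let $F$ be the finitely generated field generated by the coefficients of these polynomials and of those defining the pieces. Let $d$ bound their total degrees, and let $D$ bound the degrees in $Z$. These data depend only on $\Phi$. For piecewise rational functions we can take $D=1$.

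**Definition 4.2.** A nonzero analytic germ $g$ at a point of $\mathbb R^2$ is *$(r,h)$-bounded* if there are analytic germs $z_1,\dots,z_r$ at this point such that, with $L_j=F(x,y,z_1,\dots,z_j)$:

- $[L_j:L_{j-1}]\le D$ for every $j$, and $g\in L_r$;
- $g,z_1,\dots,z_r$ have weight at most $h$.

**Lemma 4.3.** *There is an integer $C$, depending only on $\Phi$ and $T$, with the following property. Suppose that the output of a $\Phi$-program of depth $T$ and width $M$ is not locally constant at any point of an analytic arc $\mathcal C\subset\mathbb R^2$. Then some $(TM,M^C)$-bounded germ at a point of $\mathcal C$ vanishes along $\mathcal C$.*

*Proof.* Put $h_i=((M+d)(TM+2))^i$, and choose $C$ so that $h_T\le M^C$ for all $M\ge2$. Suppose that no such germ exists. By induction on $i$, we find an open disc $U$ centred on $\mathcal C$ and a tower with at most one generator per value, such that:

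- every value in the first $i$ layers is analytic on $U$, and is a quotient of two elements of the tower;
- these elements and the generators are analytic on $U$ and have weight at most $h_i$.

This holds for the inputs. For the step, multiply the denominators together to obtain a common denominator $v$. By (W1), $v$ and the new numerators have weight at most $(TM+2)h_i$. So if $P$ is a polynomial over $F$ of degree at most $M+d$ in the values computed so far, then $\tilde P=v^{M+d}P$ is analytic, lies in the tower, and has weight at most $h_{i+1}$.

Either $P$ vanishes identically on $U$, or by our supposition $\tilde P$ is nonzero at some point of $\mathcal C\cap U$. In the second case, replace $U$ by a small disc around this point. In both cases $P$ now has constant sign on $U$. Do this for all denominators of the next layer, and for all polynomials that define the pieces of its functions.

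A quotient in the next layer is now $0$ or $\tilde P/\tilde Q$, and it is analytic. If a value $\varphi$ comes from $\Phi$, its arguments stay in one piece. Thus $\varphi$ is a continuous simple root of some $\sum_kb_kZ^k$, with the $b_k$ polynomial in earlier values. It is analytic by the implicit function theorem. Let $e$ be the largest index with $b_e\not\equiv0$, so that $1\le e\le D$. Then $z=\tilde b_e\varphi$ is a root of
$$Z^e+\sum_{k<e}\tilde b_k\,\tilde b_e^{\,e-1-k}Z^k.$$
By (W2), $z$ has weight at most $h_{i+1}$. Adjoin it to the tower and write $\varphi=z/\tilde b_e$.

After $T$ steps the output is continuous on $U$, hence constant. This is a contradiction. ∎

The next lemma is the core of the proof. The use of power series along a pencil of lines to certify irreducibility goes back to Kaltofen's effective Bertini theorem [Kal95]. The bounds there are polynomial in the total degree, which is too large for us. We cancel this factor by expanding a constant fraction of all branches at once.

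**Lemma 4.4.** *Let $x_0,y_0,\alpha$ be real algebraic numbers, let $\ell$ be the line $y-y_0=\alpha(x-x_0)$, and put $F'=F(x_0,y_0)^+$. Let*
$$N=\min\big\{[F^+(x_0):F^+],\ [F^+(x_0,y_0):F^+(x_0)],\ [F'(\alpha):F']\big\}.$$
*Let $r,h$ be positive integers. If an $(r,h)$-bounded germ $g$ at a point of $\ell$ vanishes along $\ell$, then $N\le12D^4rh$.*

*Proof.* Put $H=Drh$ and $O=(x_0,y_0)$, and suppose that $N>12D^3H$. We work with complex-valued germs and replace $F$ by $F^+$, which preserves the conditions of Definition 4.2.

The field $F$ is algebraically closed in each $L_j$. Indeed, suppose this holds for $L_{j-1}$, and let $\theta\in L_j$ be algebraic over $F$. Its minimal polynomial over $F$ remains irreducible over $L_{j-1}$, so it has degree at most $D$, and $\theta\in F$. Hence $L_j/F$ is regular, and
$$\delta_j:=[L_j:F(x,y)]=[L_j\mathbb C:\mathbb C(x,y)].$$
In particular, traces and norms of elements of $L_j$ are the same over both base fields.

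For a given $j$, write $\delta=\delta_j$. The monomials $\prod_{i\le j}z_i^{a_i}$ with $0\le a_i<[L_i:L_{i-1}]$ form a basis $\omega_1,\dots,\omega_\delta$, and each has weight at most $H$. Let $B_j$ be the integral closure of $\mathbb C[x,y]$ in $L_j\mathbb C$, and let $R=\mathbb C[[x-x_0,y-y_0]]$. A *sheet* is a homomorphism $B_j\to R$ of $\mathbb C[x,y]$-algebras. By integrality, sheets are injective.

***Claim 1.*** *A nonzero $P\in F[x,y]$ vanishes at $O$ to order at most $(\deg P)/N$.*

Write $P=m(x)^aP_1$, where $m$ is the minimal polynomial of $x_0$ over $F$ and $m\nmid P_1$. The factor $m^a$ has order $a\le(\deg P-\deg P_1)/N$. The order of $P_1$ is at most the multiplicity of $y_0$ as a root of the nonzero polynomial $P_1(x_0,y)\in F(x_0)[y]$. This multiplicity is at most $(\deg P_1)/N$, which proves the claim.

***Claim 2.*** *There are at least $\delta/2$ sheets. Each sends the $\omega_\mu$ to series with coefficients in $F'$.*

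Consider the $\delta$ embeddings of $L_j\mathbb C$, over $\mathbb C(x,y)$, into an algebraic closure of $\operatorname{Frac}R$. They send $B_j$ into the integral closure of $R$. As $R$ is complete, this integral closure is a local ring with residue field $\mathbb C$. Reduction gives homomorphisms $\chi_1,\dots,\chi_\delta:B_j\to\mathbb C$. Let $s$ be the number of distinct ones.

The matrix $(\operatorname{Tr}\omega_\mu\omega_\nu)$ takes at $O$ the value $\big(\sum_i\chi_i(\omega_\mu)\chi_i(\omega_\nu)\big)$, which has rank at most $s$. Its determinant therefore vanishes at $O$ to order at least $\delta-s$. By separability and (W3), this determinant is a nonzero polynomial over $F$ of degree at most $2H\delta$. Claim 1 gives $\delta-s\le2H\delta/N\le\delta/4$.

So at least $2s-\delta\ge\delta/2$ embeddings share their reduction with no other embedding. The Galois group of $\operatorname{Frac}R$ acts trivially on the residue field, so it fixes each of these embeddings. Since $R$ is integrally closed, they are sheets.

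For the second assertion, let $\operatorname{Aut}(\mathbb C/F')$ act on the coefficients of series. Suppose that it fixes $\sigma(z_1),\dots,\sigma(z_{i-1})$ for a sheet $\sigma$. Then $\sigma(z_i)$ is a root of a fixed polynomial of degree at most $D$, so its orbit has at most $D$ elements. Each coefficient of $\sigma(z_i)$ thus has degree at most $D$ over $F'$, and lies in $F'$. The claim follows by induction on $i$.

***Claim 3.*** *Exactly one prime of $B_j$ lies over the ideal of $\ell$, and its residue degree is $\delta_j$.*

We use induction on $j$, the case $j=0$ being trivial. The residue degrees of the primes over $\ell$ sum to at most $\delta$. By induction, each is a multiple of $\delta_{j-1}\ge\delta/D$. So there are at most $D$ such primes.

Substitute $x=x_0+t$ and $y=y_0+ct$, with $c$ an indeterminate. This embeds $R$ in $\mathbb C[c][[t]]$. For a sheet $\sigma$, setting $c=\alpha$ gives a map $B_j\to\mathbb C[[t]]$ whose kernel $\mathfrak p_\sigma$ is a prime over $\ell$. By Claim 2, there is a set $\Sigma$ of at least $\delta/(2D)$ sheets with the same prime $\mathfrak p$. It suffices to show that the residue degree $f$ of $\mathfrak p$ equals $\delta$. Suppose not, so that $f\le(1-1/D)\delta$.

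Put $k=2DH$ and $J=2D(k+H)$. Define a matrix $X(c)$ as follows.

- Its $k\delta$ columns are indexed by $(a,\mu)$, with $0\le a<k$ and $1\le\mu\le\delta$.
- Its rows are indexed by $(\sigma,b)$, with $\sigma\in\Sigma$ and $0\le b<J$.
- The corresponding entry is the coefficient of $t^b$ in $t^a\sigma(\omega_\mu)$.

By Claim 2, the entries lie in $F'[c]$. They have degree less than $J$.

*The columns of $X(c)$ are independent over $\mathbb C(c)$.* A dependence gives an element $u=\sum p_{a\mu}(c)\,t^a\omega_\mu$, with polynomials $p_{a\mu}$ not all zero, such that $t^J$ divides $\sigma(u)$ for all $\sigma\in\Sigma$. We have $u\ne0$, because the $\omega_\mu$ are a basis over $\mathbb C(x,y)=\mathbb C(c,t)$. The equations of Definition 2.5 show that $u$ is integral over $\mathbb C[c,t]$ and that its conjugates have degree less than $k+H$ in $t$. Its norm is therefore a nonzero polynomial of degree less than $(k+H)\delta$ in $t$.

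On the other hand, the sheets of $\Sigma$ give distinct embeddings into $\mathbb C(c)((t))$. Under them $u$ has order at least $J$, and by integrality its other conjugates have nonnegative order. So $t^{J|\Sigma|}$ divides the norm. This is impossible, since $J|\Sigma|\ge(k+H)\delta$.

*The matrix $X(\alpha)$ has rank at most $(k-H)\delta$.* A complex vector $(p_{a\mu})$ lies in its kernel whenever $\sum p_{a\mu}t^a\omega_\mu\in\mathfrak p$. So the rank is at most the dimension of the span of the $t^a\omega_\mu$ in the residue field of $\mathfrak p$. This residue field has degree $f$ over $\mathbb C(t)$. Again by Definition 2.5, the span lies in the Riemann–Roch space of $k-1+H$ times the pole divisor of $t$. Its dimension is thus at most
$$(k-1+H)f+1\le(k+H)(1-1/D)\delta\le(k-H)\delta.$$

Now take a nonzero $k\delta\times k\delta$ minor of $X(c)$. It belongs to $F'[c]$ and has degree at most $k\delta J$. By the rank bound, it vanishes to order at least $H\delta$ at $\alpha$, and hence at each conjugate of $\alpha$ over $F'$. Therefore $NH\delta\le k\delta J$. The factor $\delta$ cancels, and
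$$N\le4D^2(2D+1)H\le12D^3H.$$
This contradiction proves Claim 3.

To conclude, take $j=r$. The ring of analytic germs is integrally closed, so it contains $B_r$. The elements of $B_r$ vanishing along $\ell$ form a prime over $\ell$ that contains $g$. By Claim 3, $g\in\mathfrak p_\sigma$ for every sheet $\sigma$, so every $\sigma(g)$ vanishes at $O$. By Claim 2 and the divisibility argument above, the norm of $g$ vanishes at $O$ to order at least $\delta/2$. This norm is a nonzero polynomial over $F$ of degree at most $h\delta$. Claim 1 gives $N\le2h$, a contradiction. ∎

It remains to find small graphs whose energies have large degree. For an odd prime $p$, let $\Gamma_p$ be the path on $p^2-1$ vertices, and put $\varepsilon_p=E(\Gamma_p)$. For a set $S$ of odd primes, let $\Gamma_S$ be the disjoint union of these paths. Its energy is $\varepsilon_S=\sum_{p\in S}\varepsilon_p$.

**Lemma 4.5.** *We have $\varepsilon_p>|\Gamma_p|$. Moreover, let $F$ be finitely generated, let $m>\max(D,[F_0:\mathbb Q])$, and let $S,S'$ be disjoint sets of primes in $(m,2m]$. Then $\varepsilon_S$ has degree at least $m^{|S|}$ over $K=F(\varepsilon_q:q\in S')^+$.*

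*Proof.* Put $\nu=p^2$. The eigenvalues of $\Gamma_p$ are $2\cos(\pi j/\nu)$ for $1\le j<\nu$. Summing their absolute values gives
$$\varepsilon_p=\frac{2}{\sin(\pi/2\nu)}-2>\frac{4\nu}{\pi}-2>\nu-1.$$
We have $\sin(\pi/2\nu)=\cos(2\pi a/\nu)$, where $a=(\nu-1)/4$ is an integer prime to $\nu$. So $\mathbb Q(\varepsilon_p)$ is the real subfield of the $\nu$-th cyclotomic field, a Galois extension of degree $p(p-1)/2$.

For $p\in(m,2m]$, this degree is divisible by no other prime of the interval. Also, $p$ divides $[F(\varepsilon_p):F]$, because $[F_0:\mathbb Q]<p$.

Let $K_1\subset K$ be a finite extension of $F$ containing the coefficients of the minimal polynomial of $\varepsilon_S$ over $K$. Fix $p\in S$. Since $p>D$ and $p\notin S'$, the degree $[K_1:F]$ is prime to $p$. Adjoining the $\varepsilon_q$ with $q\in S\setminus\{p\}$ to $K_1(\varepsilon_S)$ gives an extension of degree prime to $p$ that contains $\varepsilon_p$. Hence $p$ divides $[K_1(\varepsilon_S):F]$, and therefore divides $[K_1(\varepsilon_S):K_1]=[K(\varepsilon_S):K]$. This holds for every $p\in S$. ∎

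*Proof of Theorem 3.2.* Suppose that an expression $e$ expresses $Q_1$. Fix an integer $s$, to be chosen below, and let $m$ be large. Take three disjoint sets $S_1,S_2,S_3$ of $s$ primes in $(m,2m]$. Let $A_1,A_2,A_3$ be the adjacency matrices of the graphs $\Gamma_{S_i}$, and let $\alpha,\beta,\gamma$ be their energies. Define
$$W(x,y)=\frac ny\,\big(xA_1\oplus(A_1\otimes A_2)\oplus A_3\big),$$
where $n$ is the dimension of this matrix. Since $|\Gamma_{S_i}|\le4sm^2$, we have $n\le m^5$ for large $m$.

For $x,y>0$, we have $E(W(x,y))=n(\alpha x+\alpha\beta+\gamma)/y$. So $W(x,y)$ satisfies $Q_1$ exactly when
$$y-\gamma>\alpha(x+\beta).$$

Evaluating $e$ on $W(x,y)$, and testing whether the result is $1$, is a $\Phi$-program of width $M=2n^2$. We use one layer per operation, holding the real and imaginary parts of the entries. The inverse is given by Cramer's rule with denominator $|\det|^2$, and the order matrix consists of constants. The set $\Phi$ and the depth $T$ depend only on $e$, and hence so do $F$, $D$ and $C$.

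Rational points are dense, so the output is not locally constant at any point of the boundary line with $x>0$. Lemma 4.3 provides a $(TM,M^C)$-bounded germ vanishing along this line. Apply Lemma 4.4 with $(x_0,y_0)=(-\beta,\gamma)$. By Lemma 4.5, each of the three degrees defining $N$ is at least $m^s$. Thus
$$m^s\le12D^4T\,(2m^{10})^{C+1}.$$
For $s>10(C+1)$, this fails when $m$ is large. ∎

**Remark 4.6.** The proof applies to any family of $\Phi$-programs of constant depth and polynomial width. So Theorem 3.2 still holds if one adds determinants, characteristic polynomials, or tensors of any fixed order. It also holds for a fixed graph neural network on weighted graphs that combines sum aggregation, rational spectral filters and semialgebraic activations.

## 5. From matrices to graphs

A graph has no real parameters, so we vary the numbers of its components. Only integer points are then available, and they determine only the behaviour of the boundary at infinity. As in [Kha23], we read this behaviour from the terms of highest degree.

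For a graph $\Gamma$ and integers $x,y\ge2$, let $G(x,y)$ consist of $x$ disjoint copies of $\Gamma$ and $y$ isolated vertices. Let $\rho(\Gamma)$ be the number of orbits of $(\operatorname{Aut}\Gamma\wr\mathfrak S_x)\times\mathfrak S_y$ on ordered pairs of vertices. It does not depend on $x$ and $y$, and $2\le\rho(\Gamma)\le6|\Gamma|^2$.

**Lemma 5.1.** *For each MATLANG+inv expression $e$ with semialgebraic pointwise functions, there are constants $D$ and $C'$ with the following property. Let $\theta>0$ be algebraic, and suppose that $e$ returns $1$ on $G(x,y)$ exactly when $y>\theta x$. Then, with $\rho=\rho(\Gamma)$,*
$$[\mathbb Q(\theta):\mathbb Q]\le D^{C'\rho}\rho^{C'}.$$
*If the pointwise functions are piecewise rational, one can take $D=1$.*

*Proof.* Every matrix or vector computed by $e$ is invariant under the group above, so it is described by at most $\rho$ complex numbers.

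Fix an orbit of pairs $(a,b)$. The number of vertices $c$ with $(a,c)$ and $(c,b)$ in prescribed orbits is an affine function of $(x,y)$ with integer coefficients. Indeed, all copies of $\Gamma$ that avoid $a$ and $b$ contribute equally, and so do all isolated vertices other than $a$ and $b$. The same count applies to products involving vectors. So products are given by polynomials of degree at most $3$ in $x$, $y$ and the describing numbers.

An invariant square matrix is invertible exactly when left multiplication by it is invertible on the algebra of invariant matrices. Its inverse is then given by Cramer's rule for a $\rho\times\rho$ system with entries of degree at most $2$.

Hence a $\Phi$-program of width $M=4\rho$ and depth $T$, with $\Phi$ and $T$ depending only on $e$, decides whether $e$ returns $1$ on $G(x,y)$. This program is defined for all real $(x,y)$, and it accepts a semialgebraic set. The boundary of this set has dimension at most one, so it is a finite union of points and connected analytic arcs [BCR98, Chapter 2].

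For every $i\geq 1$, the convex region $\{x>i,\ |y/x-\theta|<1/i\}$ contains accepted and rejected integer points, and therefore meets the boundary. So one of the arcs contains points $(x_i,y_i)$ with $x_i\to\infty$ and $y_i/x_i\to\theta$.

Lemma 4.3 gives a $(TM,M^C)$-bounded germ $g$ vanishing along this arc. By (W3), its norm is a nonzero polynomial $P\in F[x,y]$ of degree at most $D^{TM}M^C$. The characteristic equation of $g$ shows that $P$ vanishes wherever $g$ does. By analytic continuation, $P$ vanishes on the whole arc.

Let $P^{\rm top}$ be the homogeneous part of $P$ of highest degree. Dividing $P(x_i,y_i)=0$ by $x_i^{\deg P}$ and passing to the limit gives $P^{\rm top}(1,\theta)=0$. Hence
$$[\mathbb Q(\theta):\mathbb Q]\le[F_0:\mathbb Q]\,D^{TM}M^C,$$
and the lemma follows. ∎

*Proof of Theorem 3.3.* (1) Let $\Gamma$ be the hypercube of dimension $2m$, with $n=4^m$ vertices. Pairs inside one copy are classified by their distance, and there are five other orbits. So $\rho(\Gamma)=2m+6$.

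The eigenvalues of $\Gamma$ are the numbers $2a$ with $|a|\le m$, with multiplicities $w_a=\binom{2m}{m+a}$. Thus $E(\Gamma)$ is an integer. Since $w_0\le n/2$,
$$E_2(\Gamma)=2\sum_{a,b}w_aw_b\sqrt{a^2+b^2}\ \ge\ 2(n^2-w_0^2)\ >\ n^2.$$

We have $E_2(G(x,y))=x^2E_2(\Gamma)+2xyE(\Gamma)$. So $G(x,y)$ satisfies $Q_2$ exactly when $q(y/x)>0$, where
$$q(Z)=(n+Z)^2-2E(\Gamma)Z-E_2(\Gamma).$$
As $q(0)<0$, this polynomial has a unique positive root $\theta$, and the condition reads $y>\theta x$. Moreover, $E_2(\Gamma)\in\mathbb Q(\theta)$.

Let $K$ be the Galois extension of $\mathbb Q$ generated by the numbers $\sqrt{a^2+b^2}$ with $|a|,|b|\le m$. A nontrivial automorphism of $K$ changes the sign of some of these roots and fixes the others, so it strictly decreases $E_2(\Gamma)$. Hence $E_2(\Gamma)$ generates $K$.

By Fermat's two-square theorem, $K$ contains $\sqrt p$ for every prime $p\equiv1\pmod4$ with $p\le m^2$. By the prime number theorem for arithmetic progressions, the number $\kappa$ of these primes is asymptotic to $m^2/(4\ln m)$. Therefore $[\mathbb Q(\theta):\mathbb Q]\ge2^\kappa$ with $\kappa/m\to\infty$. If $Q_2$ were expressible, Lemma 5.1 would bound this degree by $2^{O(m)}$, a contradiction.

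(2) Let $\Gamma=\Gamma_S$, where $S$ consists of $s$ primes in $(m,2m]$. Then $G(x,y)$ is a disjoint union of paths. It satisfies $Q_1$ exactly when $y>\theta x$, where $\theta=\varepsilon_S-|\Gamma_S|$. By Lemma 4.5, $\theta$ is positive and has degree at least $m^s$.

For fixed $s$ and large $m$, we have $\rho(\Gamma)\le m^5$. If $Q_1$ were expressible, Lemma 5.1 with $D=1$ would give $m^s\le m^{5C'}$. This is false for $s>5C'$. ∎

## 6. Discussion and open problems

Eigendecomposition adds to inversion in two different ways. It breaks symmetry, and it gives access to algebraic numbers of unbounded degree. Theorem 3.2 shows that the second effect is visible in yes/no queries even on ordered inputs, where no symmetry is left to break. Our lower bounds concern exact answers, and do not rule out good approximations of spectral quantities by rational filters. The following questions are not settled here.

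**Question 1:** Can MATLANG+inv with semialgebraic pointwise functions recognize hypoenergetic *unweighted* graphs? Theorem 3.3 excludes this only for piecewise rational functions.

**Question 2:** Do Theorems 3.2 and 3.3 remain true when the real exponential is allowed as a pointwise function?

**Question 3:** Does the expressive power of MATLANG+eigen increase strictly with the nesting depth of eigendecompositions?

## Appendix A. Proof of Proposition 3.4

(1) Write $J$ for the all-ones matrix. Up to isomorphism, exactly two graphs on $16$ vertices satisfy $A^2=4I+2J$: the rook's graph and the Shrikhande graph [Shr59]. In the first, every neighbourhood induces two triangles. In the second, every neighbourhood induces a $6$-cycle. This pair is a standard obstacle for matrix languages; see for instance [B+26].

In MATLANG+eigen, first check that the input is a graph on $16$ vertices satisfying this equation. Let $\Lambda$ be a diagonal matrix of eigenvalues of $J$, obtained as in Example 2.4. It has a single nonzero entry, so $v=\Lambda\mathbf 1/16$ is the indicator vector of some vertex. The trace of $(\operatorname{diag}(Av)A)^3$ is nonzero exactly when the neighbourhood of this vertex contains a triangle. This test recognizes the rook's graph, whichever vertex was chosen.

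In MATLANG+inv, on either graph, every computed vector is constant and every computed $16\times16$ matrix is a linear combination of $I$, $A$ and $J-I-A$. Indeed, this span is closed under products, inverses, conjugate transposition and pointwise functions. These operations act on the coefficients in the same way for both graphs. By induction, every scalar expression has the same value on the two graphs.

(2) Choose a field embedding $\iota:\mathbb C\to\mathbb C$ and a number $\tau$ transcendental over its image. They exist because $\mathbb C$ is algebraically closed and has infinite transcendence degree. Apply $\iota$ pointwise to the input $A$, and let $\chi$ be the characteristic polynomial of $\iota(A)$. Then MATLANG+inv computes
$$\operatorname{tr}\big((\tau I-\iota(A))^{-1}\big)=\chi'(\tau)/\chi(\tau).$$
By transcendence, this number determines the rational function $\chi'/\chi$. It therefore determines $\chi$, and so the multiset of eigenvalues of $A$. One further pointwise function returns the answer to the query. ∎
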